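# Learning Mixtures of Multinomial Logits with Almost Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many choices must be observed to learn a mixture of $k$ multinomial logits on $n$ items. The learner offers slates, sees one winner per query, and must predict every slate within total variation distance $\varepsilon$. Existing guarantees require $k\le 2$, impose conditions on the components, or use $2^{\tilde O(\sqrt n)}$ queries. We prove that
$$\big(n^{\log(1/\varepsilon)}\,k^{\log\log n}\big)^{O(\log\log n)}$$
adaptive queries suffice for every mixture. For polynomially many components and constant error, this is $n^{O((\log\log n)^2)}$. The result extends to mixtures of arbitrary independent-utility models, where we show that the exponent must grow as $\log(1/\varepsilon)$. We also give a fully polynomial bound for mixtures of $k$ rankings, and show that non-adaptive learners need $n^{\Omega(k)}$ queries for logit mixtures when $k$ is at most a small power of $n$. Our upper bounds concern queries rather than running time.

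## 1 Introduction

The multinomial logit (MNL), or softmax, is the standard model of discrete choice. Each item has a positive weight, and a user who is shown a slate picks an item with probability proportional to its weight. A population with several types of users is described by a mixture of MNLs. Such mixtures can approximate every random utility model (RUM) (McFadden and Train, 2000; Chierichetti et al., 2021).

A platform that selects slates needs predictions for slates it has never shown. For one MNL this problem is well understood: $O(n\log n/\varepsilon^2)$ queries suffice to learn all slates, and this is optimal (Chierichetti et al., 2026). Chierichetti et al. (2018a) learn uniform mixtures of two MNLs, and Tang (2020) studies two components with unequal weights. For more components, Oh and Shah (2014) give a tensor method under non-degeneracy conditions. At the other extreme, Chierichetti et al. (2024) learn any RUM to constant error with $2^{\tilde O(\sqrt n)}$ queries.

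These works leave open whether an **arbitrary mixture with many components** is much easier to learn than a general RUM. Parameter recovery cannot answer this question, since the components may be unidentifiable and their weights may differ by unbounded factors. We show that the answer is yes.

We make three contributions.

First, we give an adaptive learner whose query complexity is almost polynomial in both $n$ and $k$. It needs no condition on separation, mixing weights or dynamic range, and it allows any components with independent utilities. (Section 4.2)

Second, we develop a way to certify a hypothesis on all slates using few tests. The obstacle is that the number of offered items that beat a given item is heavy-tailed. We remove its tail one scale at a time, using a signed combination of two exponentials. (Section 4.3)

Finally, we examine other regimes. For mixtures of rankings the query complexity is fully polynomial. For independent-utility mixtures the factor $\log(1/\varepsilon)$ in the exponent is necessary. Without adaptivity, logit mixtures require exponentially many queries in $k$. (Section 5)

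Thus a heterogeneous population need not cost exponentially many observations, provided that later slates can depend on earlier answers.

## 2 Other Related Works

Chierichetti et al. (2018b) study the reconstruction of distributions on few rankings from slate queries. Zhao et al. (2016) show that Plackett–Luce mixtures are unidentifiable when there are fewer than $2k$ items.

The event that an item wins a slate is a conjunction of pairwise comparisons. Estimating all conjunctions is closely tied to agnostic learning (Gupta et al., 2011), where the best distribution-free bound we know is $2^{\tilde O(n^{1/3})}$ (Diakonikolas et al., 2025). That algorithm uses samples or general statistical queries, which slates do not provide.

Several of our tools are standard. Learning from certificates goes back to Hegedűs (1995) and Hellerstein et al. (1996), and our outer loop is the multiplicative-weights scheme of Hardt and Rothblum (2010). Bazzi (2009) and Razborov (2009) turn mean-square approximations into one-sided ones; we use the Ritz variational inequality for the same purpose. Our determinant argument is of the kind used for kernel bandits (Srinivas et al., 2010). Cui et al. (2024) combine two softmax heads at different temperatures, with coefficients $2$ and $-1$, to obtain a better regression kernel than one head. Our gate is a signed combination of the same form.

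## 3 Notations

A RUM $\mu$ is a distribution on rankings of $[n]$, and we assume $n\ge16$. A **query** is a nonempty slate $S\subseteq[n]$. Its answer is the top item of $S$ in a fresh ranking drawn from $\mu$. Write $\mu_S$ for the law of the answer, and
$$\operatorname{dist}(\mu,\nu)=\max_S \mathrm{TV}(\mu_S,\nu_S).$$
An **$\varepsilon$-learner** for a class outputs, for every $\mu$ in the class and with probability at least $2/3$, predictions within total variation distance $\varepsilon$ of $\mu_S$ for all $S$.

Fix an item $i$ and let $J=[n]\setminus\{i\}$. A ranking determines $z\in\{0,1\}^J$, where $z_j=1$ if $j$ is ranked above $i$. We use $\mu$ also for the law of $z$. For $T\subseteq J$, let
$$X_T=\sum_{j\in T}z_j,\qquad w_T=\mathbf 1[X_T=0].$$
Then $\mathbb E_\mu w_T$ is the probability that $i$ wins $T\cup\{i\}$.

Every function of $z$ has a unique expansion $f=\sum_T c_Tw_T$, and we set $\operatorname{cost}(f)=\sum_T|c_T|$. Cost is a submultiplicative norm, and $|f|\le\operatorname{cost}(f)$. Moreover, $\operatorname{cost}(\beta^{X_T})=1$ for $\beta\in[0,1]$. By sampling $T$ with probability proportional to $|c_T|$, one query gives an unbiased estimate of $\mathbb E_\mu f$ of magnitude at most $\operatorname{cost}(f)$. A **test** is an item $i$ together with such a function $f$.

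**Thinning** at rate $r$ keeps each $1$ in $z$ independently with probability $r$. If $z\sim P$, the thinned vector $z'$ has law $P^r$, and we write $K_rf(z)=\mathbb E[f(z')\mid z]$. Since $K_rw_T=(1-r)^{X_T}$, the operator $K_r$ does not increase cost.

Let $\|f\|_P$ be the $L^2(P)$ norm. When $T$ is clear from context, define
$$\omega(x)=(x+1)(x+2),\qquad \frac1{\omega_M(x)}=\frac1{\omega(x)}+\frac1{M^2},\qquad \|f\|_{P,M}^2=\mathbb E_P[\omega_M(X_T)f^2],$$
with $\omega_\infty=\omega$. For $M\ge2$ we have $\omega_M\ge1$ and $\frac12\min(\omega,M^2)\le\omega_M\le\min(\omega,M^2)$.

## 4 Learning from Adaptive Slates

This section specifies the model, states the main theorem, and explains the construction behind it.

### 4.1 Assumptions

**Assumption 4.1 (Mixture Model).** A component $h\in[k]$ is drawn from an arbitrary distribution. Given $h$, the utilities $U_1,\dots,U_n$ are independent with arbitrary atomless laws. Items are ranked by decreasing utility.

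Let $\mathcal I_k$ be the class of these RUMs. Adding independent standard Gumbel noise to log-weights gives every mixture of $k$ MNLs. Gaussian noise gives mixtures of independent probit models, and utilities with disjoint supports give mixtures of rankings. The learner knows an upper bound $k$ but does not know the noise laws.

### 4.2 Almost Polynomially Many Queries Suffice

**Theorem 4.1 (Query Complexity).** For every $k\ge1$ and $0<\varepsilon\le1/2$, the class $\mathcal I_k$ has an $\varepsilon$-learner that outputs a RUM and makes at most
$$\big(n^{\log(1/\varepsilon)}\,k^{\log\log n}\big)^{O(\log\log n)} \tag{1}$$
queries. The implied constant is absolute.

The learner maintains a RUM $\nu$ and checks it on a list of tests. A failed test gives a multiplicative-weights update. The following proposition shows that the learner may stop when all tests pass.

**Proposition 4.1 (Certificates).** There is an $N=N(n,k,\varepsilon)$, bounded by (1), with the following property. From any RUM $\nu$ one can construct at most $N$ tests, each of cost at most $N$, such that every $\mu\in\mathcal I_k$ with
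$$|\mathbb E_\mu f-\mathbb E_\nu f|\le 1/N\quad\text{for all these tests} \tag{2}$$
satisfies $\operatorname{dist}(\mu,\nu)\le\varepsilon$.

The hypothesis $\nu$ need not belong to $\mathcal I_k$. This matters because the updates leave that class. The proposition is proved in Appendix A.3 and the theorem in Appendix A.4.

**Remark 4.1.** The learner stores a distribution on all rankings and searches over all slates, so it is not computationally efficient. Also, the theorem does not extend to all RUMs by approximating them with mixtures, because (2) requires precision much finer than $1/k$.

### 4.3 A Signed Gate Removes the Tail

For any function $g$ and any $A>0$, completing the square gives
$$2g-Q(X_T)g^2\le \frac1{Q(X_T)},\qquad Q(x)=1+Ax(x+1). \tag{3}$$
The right side approximates $w_T$ when $A$ is large. Suppose that for every $T$ we can choose $g=g_T$ from one low-dimensional space of low-cost functions. Then few tests determine the expectation of the left side for all $T$ at once.

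For (3) to be nearly tight, $g_T-w_T$ must be small after multiplication by $X_T$, which can be as large as $n-1$. An ordinary mean-square approximation of constant accuracy does not ensure this. We therefore multiply the approximation by the gate
$$G_M(x)=2e^{-2x/M}-e^{-4x/M},$$
which has cost at most $3$ when evaluated at $X_T$.

**Proposition 4.2 (Signed Gate).** Let $M$ exceed an absolute constant, and put $\gamma=M^{-1/20}$ and $r=1-\gamma$. Fix $T$ and a function $g$, and write $X=X_T$ and $v=K_rg$.

(a) For every distribution $P$,
$$\|G_M(X)v\|_{P,\infty}\le(1+3\gamma)\|g\|_{P^r,M}.$$

(b) If $P$ is a product distribution and $\lambda=\mathbb E_PX$, then
$$\|(G_M(X)-G_M(\lambda))v\|_P\le M^{-13/10}\|g\|_{P^r,M}.$$

By (a), the gate turns control up to scale $M$ into control at all scales. The gated functions no longer lie in a small space. By (b), however, the gate is almost constant given the component and $U_i$. This lets us return to a small space with error $M^{-5/4}$, which is harmless up to scale $M^{6/5}$. Repeating the step reaches scale $n$ after $O(\log\log n)$ stages.

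The negative coefficient is what makes this iteration advance. A positive mixture of decaying exponentials is convex, so if it drops at scale $M$, its slope at zero has magnitude at least of order $1/M$. The error in (b) would then be of order $1/M$, leaving no room to increase the scale. Our gate has $G_M'(0)=0$. The proof is in Appendix A.1.

## 5 Other Scenarios

We now consider deterministic components (Section 5.1), high accuracy (Section 5.2), and slates fixed in advance (Section 5.3).

### 5.1 Few Rankings

**Theorem 5.1.** RUMs supported on at most $k$ rankings have an $\varepsilon$-learner with $\operatorname{poly}(n,k,1/\varepsilon)$ queries.

Here $L^2(\mu)$ has dimension at most $k$, so one very accurate approximation replaces all the stages. See Appendix A.5.

### 5.2 High Accuracy

**Theorem 5.2.** Let $\ell=\lceil\log_2(1/\varepsilon)\rceil-3$. If $1\le\ell\le n-1$ and $k\ge2^\ell$, every $\varepsilon$-learner for $\mathcal I_k$ needs at least $\frac{8}{9n}\binom{n-1}{\ell}$ queries.

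For small $\varepsilon$ and $1/\varepsilon\le k\le\operatorname{poly}(n)$, this is $n^{\Omega(\log(1/\varepsilon))}$. In that range, Theorem 4.1 has the optimal exponent for $\mathcal I_k$ up to a factor $O((\log\log n)^2)$. The proof, in Appendix A.6, hides a parity as in statistical-query lower bounds for conjunctions (Feldman, 2012). Its components are not MNLs.

### 5.3 Non-Adaptive Slates

**Theorem 5.3.** Suppose $(k+1)^6\le n-1$. Every non-adaptive $\frac1{25}$-learner for mixtures of at most $k$ MNLs needs at least
$$\frac13\left(\frac{n-1}{(k+1)^6}\right)^k$$
queries.

For $k=\lfloor n^{1/12}\rfloor$ and large $n$, non-adaptive learning therefore costs $\exp(n^{\Omega(1)})$ queries, while adaptive learning costs $n^{O((\log\log n)^2)}$. The proof builds a signed combination of logits that vanishes on small slates and is large on one hidden slate. See Appendix A.7.

## 6 Conclusion

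Arbitrary mixtures of polynomially many MNLs can be learned on all slates, to any constant error, with $n^{O((\log\log n)^2)}$ adaptive queries. The learner certifies predictions directly and never identifies the components.

Three questions remain. First, our bound is slightly superpolynomial, and we do not know whether the $\log\log n$ factors can be removed. Second, Theorem 5.2 does not exclude a polynomial dependence on $1/\varepsilon$ for logit components. Finally, it is open whether comparable bounds hold for running time.

## References

- Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*.
- Chierichetti, F., Kumar, R., and Tomkins, A. (2018a). Learning a mixture of two multinomial logits. *ICML*.
- Chierichetti, F., Kumar, R., and Tomkins, A. (2018b). Discrete choice, permutations, and reconstruction. *SODA*.
- Chierichetti, F., Kumar, R., and Tomkins, A. (2021). Light RUMs. *ICML*.
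- Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., and Tomkins, A. (2024). Tight bounds for learning RUMs from small slates. *NeurIPS*.
- Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. (2026). Learning multinomial logits in $O(n\log n)$ time. *ICALP*; arXiv:2601.04423.
- Cui, Y., Ren, J., He, P., Tang, J., and Xing, Y. (2024). Superiority of multi-head attention in in-context linear regression. arXiv:2401.17426.
- Diakonikolas, I., Kane, D., and Ren, L. (2025). Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.
- Feldman, V. (2012). A complete characterization of statistical query learning with applications to evolvability. *JCSS*.
- Gupta, A., Hardt, M., Roth, A., and Ullman, J. (2011). Privately releasing conjunctions and the statistical query barrier. *STOC*.
- Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
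- Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., and Wilkins, D. (1996). How many queries are needed to learn? *JACM*.
- Johnson, W. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*.
- McFadden, D. and Train, K. (2000). Mixed MNL models for discrete response. *Journal of Applied Econometrics*.
- Oh, S. and Shah, D. (2014). Learning mixed multinomial logit model from ordinal data. *NeurIPS*.
- Razborov, A. (2009). A simple proof of Bazzi's theorem. *ACM Transactions on Computation Theory*.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Tang, W. (2020). Learning an arbitrary mixture of two multinomial logits. arXiv preprint.
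- Zhao, Z., Piech, P., and Xia, L. (2016). Learning mixtures of Plackett–Luce models. *ICML*.

## A Proofs

### A.1 Proposition 4.2

Write $G=G_M$ and $y=2x/M$. On $[0,\infty)$ the gate decreases from $1$ to $0$, and
$$|G'(x)|=\frac4Me^{-y}(1-e^{-y})\le\min\Big\{\frac1M,\ \frac4Mye^{-y}\Big\}. \tag{4}$$

**Part (a).** Let $X'\sim\mathrm{Bin}(x,r)$. The identity $\binom xj/\omega(j)=\binom{x+2}{j+2}/\omega(x)$ gives $\mathbb E[1/\omega(X')]\le r^{-2}/\omega(x)$. Hence $\mathbb E[1/\omega_M(X')]\le r^{-2}/\omega_M(x)$. By Cauchy–Schwarz,
$$v(z)^2\le \frac{r^{-2}}{\omega_M(X)}\,\mathbb E[\omega_M(X')g(z')^2\mid z],$$
and therefore
$$\|v\|_{P,M}\le r^{-1}\|g\|_{P^r,M}. \tag{5}$$

Next, $G(x)\cosh y=1-\frac12e^{-y}(1-e^{-y})^2\le1$, so $G(x)^2\le(1+y^2/2)^{-1}$. Since $\omega(x)\le2x^2+5$,
$$\frac{\omega(x)}{\omega_M(x)}=1+\frac{\omega(x)}{M^2}\le\Big(1+\frac5{M^2}\Big)\Big(1+\frac{y^2}2\Big).$$
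Thus $\omega G^2\le(1+5/M^2)\omega_M$. Together with (5), this proves (a), because $(1+5/M^2)^{1/2}/r\le1+3\gamma$ for large $M$.

**Part (b).** We first show that, for $|\tau|\le\gamma/2$,
$$\mathbb E_P[(1+\tau)^Xv^2]\le \exp\big(\lambda(\tau+2\tau^2/\gamma)\big)\,\|g\|_{P^r}^2. \tag{6}$$

Consider a single coordinate with mean $p$. Let $d=g(1)-g(0)$ and $a=g(0)+prd$. Then
$$H:=\|g\|_{P^r}^2=a^2+pr(1-pr)d^2,\qquad v(1)=a+r(1-p)d.$$
It follows that $|v(1)^2-H|\le2r|ad|+rd^2$. Also $\mathbb E_Pv^2=H-p\gamma rd^2$. Hence
$$\begin{aligned}
\mathbb E_P[(1+\tau)^zv^2]&=H+p\big(\tau v(1)^2-\gamma rd^2\big)\\
&\le H+p\big(\tau H+2r|\tau ad|-r\gamma d^2/2\big)\\
&\le\big(1+p(\tau+2\tau^2/\gamma)\big)H.
\end{aligned}$$
The map $g\mapsto(1+\tau)^{X/2}K_rg$ is a tensor product of these one-coordinate maps, with $\tau=0$ outside $T$. Operator norms between Hilbert spaces multiply under tensor products, which proves (6).

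Take $\tau=\pm\gamma/(2\sqrt{1+\lambda})$. Since $\ln(1+\tau)\ge\tau-\tau^2$, (6) gives
$$\mathbb E_P[(1+\tau)^{X-\lambda}v^2]\le e^{3\lambda\tau^2/\gamma}\|g\|_{P^r}^2\le e\|g\|_{P^r}^2.$$
Let $s=12\gamma^{-1}\ln M$, and let $\mathcal E$ be the event $|X-\lambda|\le s\sqrt{1+\lambda}$. Using both signs and $|\ln(1+\tau)|\ge|\tau|/2$, we get
$$\mathbb E_P[\mathbf 1_{\mathcal E^c}v^2]\le2eM^{-3}\|g\|_{P^r}^2. \tag{7}$$

On $\mathcal E$ we have $|\sqrt{1+X}-\sqrt{1+\lambda}|\le s$. For $t\ge1$, (4) implies
$$\Big|\frac d{dt}G(t^2-1)\Big|\le\frac8M\,tye^{-y}\le16M^{-3/2}\min(t^2,M),\qquad y=\frac{2(t^2-1)}M.$$
For $t^2\le M$ this uses $y\le2t^2/M$. For larger $t$ it uses $t\le\sqrt{M(1+y)}$ and $y\sqrt{1+y}\,e^{-y}\le1$. By the mean value theorem, on $\mathcal E$,
$$|G(X)-G(\lambda)|\le16(1+s)^3M^{-3/2}\min(1+X,M)\le23(1+s)^3M^{-3/2}\sqrt{\omega_M(X)}.$$

Combining this with (5) and (7) gives
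$$\|(G(X)-G(\lambda))v\|_P\le O\big(M^{-27/20}\ln^3M\big)\,\|g\|_{P^r,M},$$
which proves (b) for large $M$. ∎

### A.2 Auxiliary Lemmas

**Greedy selection.** The input is a finite family $\mathcal F$ with $\|f\|_P\le2$ for all $f\in\mathcal F$, an accuracy $\eta\le1$, and a budget $m$. After selecting $f_1,\dots,f_t$, define
$$\operatorname{res}(f)=\min_{\alpha\in\mathbb R^t}\Big\|f-\sum_a\alpha_af_a\Big\|_P^2+\frac{\eta^2}{16}\|\alpha\|_2^2.$$
While some $f\in\mathcal F$ has $\operatorname{res}(f)>\eta^2$, select it. The procedure **overflows**, and stops, as soon as it has selected $m$ functions. If it ends without overflowing, every $f\in\mathcal F$ is within $\eta$ of a combination of selected functions with $\|\alpha\|_2\le4$.

**Lemma A.1.** Suppose the procedure overflows. Let $f_1^*,\dots,f_m^*$ be vectors in a Hilbert space such that
$$|\langle f_a^*,f_b^*\rangle-\langle f_a,f_b\rangle_P|\le\frac{\eta^2}{16m}\quad\text{for all }a,b.$$
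If all $f_a^*$ lie within $\eta/4$ of one $R$-dimensional subspace, then $m<16R/\eta^2$.

*Proof.* Put $\theta=\eta^2/16$, and let $\Gamma$ and $\Gamma^*$ be the Gram matrices of the $f_a$ and the $f_a^*$. By the Schur complement formula, selecting $f$ multiplies $\det(I+\Gamma/\theta)$ by $1+\operatorname{res}(f)/\theta$. Thus $\det(I+\Gamma/\theta)\ge17^m$.

Projecting onto the subspace and its complement gives $\Gamma^*=\Gamma_1+\Gamma_2$. Both parts are positive semidefinite, with $\operatorname{rank}\Gamma_1\le R$, $\operatorname{tr}\Gamma_1\le5m$ and $\operatorname{tr}\Gamma_2\le m\theta$. Also $\Gamma\preceq\Gamma^*+\theta I$. Concavity of $\ln\det$ and the bound $\ln(1+x)\le\sqrt x$ give
$$m\ln17\le\ln\det(2I+\Gamma_1/\theta)+\frac m2\le m\ln2+\sqrt{\frac{5Rm}{2\theta}}+\frac m2.$$
Since $\ln17-\ln2-1/2>1.6$, we obtain $m<R/\theta$. ∎

For the next two lemmas, fix $\mu\in\mathcal I_k$, an item $i$ and a thinning rate $\rho$. Enlarge the probability space to include $\xi=(h,U_i)$. Given $\xi$, the vector $z\sim\mu^\rho$ has independent coordinates with means
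$$p_j(h,u)=\rho\Pr(U_j>u\mid h).$$
Write $\lambda_T(\xi)=\sum_{j\in T}p_j(\xi)$.

A **$\delta$-cell** is a set on which $h$ and $\lfloor\lambda_J/\delta\rfloor$ are constant. Each component has at most $n/\delta+1$ cells, and they are intervals in $u$. All $p_j$ are nonincreasing in $u$, so $\|p(\xi)-p(\xi')\|_1\le\delta$ within a cell.

**Lemma A.2.** For every integer $D\ge1$ and every $\zeta>0$, there is a space of functions of $(\xi,z)$, of dimension at most $kn^D(n^{D+1}/\zeta+1)$, whose $L^2$ distance from each $w_T$ is at most
$$\big((2/3)^D\,\mathbb E_{\mu^\rho}2^{-X_T}\big)^{1/2}+\zeta.$$

*Proof.* Given $\xi$, expand
$$w_T=\sum_{B\subseteq T}\ \prod_{j\in T\setminus B}(1-p_j)\prod_{j\in B}(p_j-z_j).$$
The terms are orthogonal. The squared norm of term $B$ is $\prod_{j\in T}(1-p_j)$ times the probability that $\{j\in T:z_j=1\}=B$. Dropping the terms with $|B|>D$ therefore gives conditional squared error
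$$\Pr(X_T>D\mid\xi)\prod_{j\in T}(1-p_j)\le(2/3)^D\prod_{j\in T}(1+p_j/2)(1-p_j)\le(2/3)^D\,\mathbb E[2^{-X_T}\mid\xi].$$

At most $n^D$ terms remain, and each is $1$-Lipschitz in $p$ for the $\ell_1$ norm. Replace $p$ by its value at a fixed point of its $\zeta n^{-D}$-cell. This changes the sum by at most $\zeta$. The result is a multilinear polynomial in $z$ of degree at most $D$ on each cell, which gives the dimension bound. ∎

**Lemma A.3.** For $2\le M\le n+1$, there is a space of functions of $\xi$, of dimension at most $CkM^4\ln^3n$, that approximates every $G_M(\lambda_T(\xi))$ uniformly within $M^{-2}$. Here $C$ is an absolute constant.

*Proof.* Treat each component separately. Use $1/(2M)$-cells, numbered $1,\dots,t$ in increasing order of $u$, where $t=O(n^2)$. By (4), $G_M(\lambda_T)$ is within $1/(2M^2)$ of a nondecreasing $[0,1]$-valued function of the cell number $a$. Every such function is a convex combination of the steps $\mathbf 1[a\ge b]$, $1\le b\le t+1$.

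Let $x_a$ indicate the dyadic intervals containing $a$, and let $y_b$ indicate a minimal dyadic partition of $\{b,\dots,t\}$. Then $\langle x_a,y_b\rangle=\mathbf 1[a\ge b]$, and all squared norms are $O(\ln n)$.

By the Johnson–Lindenstrauss lemma, any $q$ vectors of squared norm at most $H$ can be mapped into dimension $O(H^2\delta^{-2}\ln q)$ with all inner products preserved within $\delta$. Apply this with $\delta=1/(2M^2)$. The coordinates of the image of $x_a$, viewed as functions of $a$, span the required space. ∎

### A.3 Proposition 4.1

**Parameters.** Let $C_1\ge330$ be a sufficiently large absolute constant, and set
$$M_0=(C_1/\varepsilon)^{20},\qquad M_{l+1}=M_l^{6/5},\qquad \gamma_l=M_l^{-1/20},\qquad \eta_l=M_l^{-5/4}.$$
Then $M_{l+1}\eta_l=\gamma_l$ and $\sum_{l\ge0}\gamma_l\le2\gamma_0$.

Let $L\ge0$ be the least integer with $M_{L+1}\ge n+1$, so $L=O(\log\log n)$. Put $\rho_L=1$ and $\rho_{l-1}=(1-\gamma_l)\rho_l$. All these rates are at least $1/2$.

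Choose $D=O(\log(1/\varepsilon))$ with $(2/3)^{D/2}\le\eta_0/8$. Let $R_0$ be the dimension bound of Lemma A.2 for $\zeta=\eta_0/(8\sqrt n)$. With $C$ from Lemma A.3, define
$$m_l=\lceil16R_l/\eta_l^2\rceil\quad(l\ge0),\qquad R_l=CkM_l^4(\ln^3n)\,m_{l-1}\quad(l\ge1).$$

**Construction.** Carry out the following for each item $i$, using only $\nu$. Let
$$\sigma_T^2=\frac1n+\mathbb E_\nu(3/4)^{X_T}.$$
For $\rho\ge1/2$,
$$\|w_T\|_{\nu^\rho}^2\le\mathbb E_{\nu^\rho}2^{-X_T}=\mathbb E_\nu(1-\rho/2)^{X_T}\le\sigma_T^2. \tag{8}$$

At stage $l=0,\dots,L$, form the functions
$$F_{0,T}=w_T,\qquad F_{l,T}=G_{M_l}(X_T)\,K_{1-\gamma_l}g_{l-1,T}\quad(l\ge1).$$
Run greedy selection on $\{F_{l,T}/\sigma_T:T\subseteq J\}$ under $\nu^{\rho_l}$, with accuracy $\eta_l$ and budget $m_l$. If it overflows, stop the construction for this item. Otherwise its selected functions $f_a$ give
$$g_{l,T}=\sigma_T\sum_a\alpha_a(T)f_a,\qquad\|\alpha(T)\|_2\le4,\qquad\|g_{l,T}-F_{l,T}\|_{\nu^{\rho_l}}\le\eta_l\sigma_T. \tag{9}$$

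**Approximation error.** Define $e_0=\gamma_0$ and $e_l=(1+3\gamma_l)e_{l-1}+5\gamma_l$. Then $e_l\le10\gamma_0\exp(6\gamma_0)\le13\gamma_0<1$. We claim that every completed stage satisfies
$$\|g_{l,T}-w_T\|_{\nu^{\rho_l},M_{l+1}}\le e_l\sigma_T. \tag{10}$$

For $l=0$, this follows from (9) and $\omega_{M_1}\le M_1^2$. For $l\ge1$, abbreviate $\gamma=\gamma_l$, $K=K_{1-\gamma}$ and $G=G_{M_l}(X_T)$. Since $Gw_T=w_T$,
$$F_{l,T}-w_T=G\,K(g_{l-1,T}-w_T)+G\,\gamma^{X_T}\mathbf 1[X_T\ge1].$$
Proposition 4.2(a) bounds the first term. For the second, use (8) and the inequality $\omega(x)\gamma^{2x}\le12\gamma^22^{-x}$, valid for integers $x\ge1$ and $\gamma\le1/2$. We obtain
$$\|F_{l,T}-w_T\|_{\nu^{\rho_l},\infty}\le\big((1+3\gamma)e_{l-1}+4\gamma\big)\sigma_T.$$
In particular $\|F_{l,T}/\sigma_T\|_{\nu^{\rho_l}}\le2$, as greedy selection requires. The approximation (9) adds at most $M_{l+1}\eta_l\sigma_T=\gamma\sigma_T$ in the norm of (10). This proves the claim.

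If the last stage is completed, then $\omega_{M_{L+1}}(X_T)\ge\omega(X_T)/2$, and so
$$\mathbb E_\nu\big[\omega(X_T)(g_{L,T}-w_T)^2\big]\le338\gamma_0^2\sigma_T^2. \tag{11}$$

**The tests.** Suppose stage $l$ overflows for item $i$, with selected functions $f_a=F_{l,T_a}/\sigma_{T_a}$. Include the following tests:

- all $K_{\rho_l}(f_af_b)$;
- if $l=0$, all $(3/4)^{X_{T_a}}$;
- if $l\ge1$, all $K_{\rho_{l-1}}\big(\omega_{M_l}(X_{T_a})\,g_{l-1,T_a}^2\big)/\sigma_{T_a}^2$.

If no stage overflows for item $i$, take the functions selected at stage $L$. Include all $f_a$ and all $yy'f_af_b$, where $y,y'\in\{1\}\cup\{z_j:j\in J\}$.

**Number and cost of the tests.** We have $\prod_{l=1}^LM_l\le(n+1)^6$ and $(O(\ln^3n))^L=n^{O(1)}$. Hence
$$m:=m_L\le k^{L+1}n^{O(\log(1/\varepsilon))}.$$
The functions at stage $0$ have cost at most $\sqrt n$. Forming the combination in (9) multiplies a cost bound by at most $4\sqrt m$, and gating multiplies it by at most $3$. Thus all $F_{l,T}/\sigma_T$ and $g_{l,T}/\sigma_T$ have cost at most
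$$B=\sqrt n\,(12\sqrt m)^{L+1}.$$

To bound the cost of the weight, put $b^2=M^2-1/4$. Then
$$\omega_M(x)=M^2-\frac{M^4}{\omega(x)+M^2},\qquad \frac1{\omega(x)+M^2}=\frac1b\int_0^\infty e^{-t(x+3/2)}\sin(bt)\,dt.$$
So $\operatorname{cost}(\omega_M(X_T))\le2M^4$.

There are therefore at most $2n^3m^2$ tests, each of cost at most $2(n+1)^4B^2$. Set
$$N=\big\lceil600(n+1)^4m^2B^2/\varepsilon^2\big\rceil.$$
This is bounded by (1). Also $1/N\le1/m_l^2\le\eta_l^2/(16m_l)$ for every $l\le L$.

From now on, let $\mu\in\mathcal I_k$ satisfy (2).

**No stage overflows.** Suppose stage $l$ overflows for some item. Regard its selected functions as vectors in $L^2$ of the joint law of $\xi$ and $z\sim\mu^{\rho_l}$. By (2), their Gram matrix satisfies the hypothesis of Lemma A.1. We show that they lie within $\eta_l/4$ of a space of dimension at most $R_l$. This contradicts $m_l\ge16R_l/\eta_l^2$.

For $l=0$, the tests give
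$$\mathbb E_{\mu^{\rho_0}}2^{-X_{T_a}}\le\mathbb E_\mu(3/4)^{X_{T_a}}\le\sigma_{T_a}^2.$$
By Lemma A.2, the distance is at most $\eta_0/8+\zeta\sqrt n=\eta_0/4$.

For $l\ge1$, write $M=M_l$, $\bar g_a=g_{l-1,T_a}/\sigma_{T_a}$ and $v_a=K_{1-\gamma_l}\bar g_a$. Equations (8), (10) and (2) give
$$\|\bar g_a\|_{\mu^{\rho_{l-1}},M}^2\le(\sqrt2+1)^2+1\le9.$$
In particular $\|v_a\|\le3$, by Jensen's inequality. Applying Proposition 4.2(b) conditionally on $\xi$ and averaging yields
$$\|f_a-G_M(\lambda_{T_a}(\xi))\,v_a\|\le3M^{-13/10}.$$
Replacing $G_M(\lambda_{T_a})$ by its approximation from Lemma A.3 adds at most $3M^{-2}$. The total is at most $M^{-5/4}/4=\eta_l/4$ when $C_1$ is large.

The functions $v_a$ lie in a space of dimension at most $m_{l-1}$. Their products with the space of Lemma A.3 therefore lie in a space of dimension at most $R_l$, as required.

**All slates are accurate.** Take $A=8/\varepsilon$ in (3). For an item $i$ and a set $T$, define
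$$\Psi=2g_{L,T}-Q(X_T)g_{L,T}^2,\qquad \Delta=g_{L,T}-w_T,\qquad \kappa(x)=\frac{\mathbf 1[x\ge1]}{Q(x)}.$$
Pointwise,
$$w_T-\kappa(X_T)-2Q(X_T)\Delta^2\ \le\ \Psi\ \le\ w_T+\kappa(X_T). \tag{12}$$
The upper bound is (3). For the lower bound, note that $\Psi=1-\Delta^2$ when $X_T=0$. Otherwise $\Psi=2\Delta-Q\Delta^2$, and $2|\Delta|\le1/Q+Q\Delta^2$.

The coefficients of $g_{L,T}$ in (9) have absolute sum at most $5\sqrt m$. So $\Psi$ is a combination of tests whose coefficients have absolute sum at most $35An^2m$. By (2),
$$|\mathbb E_\mu\Psi-\mathbb E_\nu\Psi|\le\varepsilon/(2n).$$
Since $Q\le A\omega$, (11) and (12) imply
$$(\mathbb E_\nu w_T-\mathbb E_\mu w_T)_+\le\mathbb E_\nu\kappa(X_T)+\mathbb E_\mu\kappa(X_T)+676A\gamma_0^2\sigma_T^2+\frac\varepsilon{2n}. \tag{13}$$

Fix a slate $S$ and sum (13) over $i\in S$, with $T=S\setminus\{i\}$. In every ranking, the corresponding counts $X_T$ are a permutation of $0,\dots,|S|-1$. Hence
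$$\sum_{i\in S}\kappa(X_T)\le\sum_{x\ge1}\frac1{Ax(x+1)}=\frac1A,\qquad\sum_{i\in S}\sigma_T^2\le1+\sum_{x\ge0}(3/4)^x=5.$$
Using $\gamma_0\le\varepsilon/330$, we conclude that
$$\mathrm{TV}(\mu_S,\nu_S)\le\frac2A+3380A\gamma_0^2+\frac\varepsilon2\le\varepsilon.\qquad∎$$

### A.4 Theorem 4.1

Put $\delta=N^{-2}$, and start with the uniform RUM $\nu$. In each round, construct the tests of Proposition 4.1 and divide them by $N$, so that their costs are at most $1$. Estimate their expectations under $\mu$ within $\delta/4$, using fresh queries.

Suppose these estimates are accurate. If all of them are within $3\delta/4$ of the expectations under $\nu$, then (2) holds, and we output $\nu$. Otherwise we know a normalized test $f$, possibly negated, with $\mathbb E_\mu f-\mathbb E_\nu f\ge\delta/2$. Update to $\nu'\propto\nu e^{\delta f/2}$. Since $|f|\le1$, Hoeffding's lemma gives
$$\mathrm{KL}(\mu\|\nu')-\mathrm{KL}(\mu\|\nu)\le-\frac\delta2(\mathbb E_\mu f-\mathbb E_\nu f)+\frac{\delta^2}8\le-\frac{\delta^2}8.$$

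The initial divergence is at most $\ln n!$, so $1+8\delta^{-2}\ln n!$ rounds suffice. We stop after that many rounds in any case. With $O(\delta^{-2}\ln(Nn))$ queries per estimate, Hoeffding's inequality and a union bound make all estimates accurate with probability at least $2/3$. The total number of queries is
$$O\big(N^9\,n\ln n\,\ln(Nn)\big),$$
which is bounded by (1). ∎

### A.5 Few Rankings: Theorem 5.1

Use only stage $0$ of Appendix A.3, with
$$L=0,\qquad\rho_0=1,\qquad\gamma_0=\varepsilon/330,\qquad\eta_0=\gamma_0/(n+1),\qquad R_0=k.$$
The space $L^2(\mu)$ has dimension at most $k$, so Lemma A.1 excludes overflow whenever (2) holds. Since $\omega(X_T)\le(n+1)^2$, (9) gives (11) directly. Now $m$, $B$ and $N$ are polynomial in $n$, $k$ and $1/\varepsilon$. The last step of Appendix A.3 and all of Appendix A.4 apply unchanged. ∎

### A.6 High Accuracy: Theorem 5.2

For $z\in\{0,1\}^{n-1}$, set $U_j=2n(2z_j-1)-j+V_j$ for $j<n$, and $U_n=V_n$. Here the $V_j$ are independent and uniform on $(0,1)$. The ranking is a function of $z$, and $j$ beats $n$ exactly when $z_j=1$.

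Let $\mu^0$ correspond to uniform $z$. For $B\subseteq[n-1]$ of size $\ell$, let $\mu^B$ give $z$ density $1+\chi_B/2$, where $\chi_B=(-1)^{X_B}$. Conditioning on the coordinates in $B$ shows that $\mu^B\in\mathcal I_{2^\ell}$.

The probabilities that $n$ wins $B\cup\{n\}$ under $\mu^0$ and $\mu^B$ differ by $2^{-\ell-1}>2\varepsilon$. The learner's transcript laws $\mathbb P_0$ and $\mathbb P_B$ are therefore at total variation distance at least $1/3$. By Pinsker's inequality, $\mathrm{KL}(\mathbb P_0\|\mathbb P_B)\ge2/9$.

For a slate $S$, let $\Pi_S$ be conditional expectation given its winner under $\mu^0$. This is an orthogonal projection of rank at most $n$. The $\chi_B$ are orthonormal with mean zero, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. Hence
$$\sum_B\mathrm{KL}(\mu^0_S\|\mu^B_S)\le\frac14\sum_B\|\Pi_S\chi_B\|^2\le\frac n4.$$
For a learner with $q$ queries, the chain rule gives $\frac29\binom{n-1}\ell\le qn/4$. ∎

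### A.7 Non-Adaptive Slates: Theorem 5.3

Let $m=(k+1)^6$ and $p_h=m/h^4$ for $1\le h\le k+1$. Define coefficients $c_h$ by the partial fraction expansion
$$\phi(x)=\frac{m\prod_{s=0}^{k-1}(x-s)}{\prod_{h=1}^{k+1}(x+p_h)}=\sum_{h=1}^{k+1}c_h\frac{p_h}{x+p_h}.$$
Taking residues gives
$$|c_h|=h^4\,\frac{\prod_{s=0}^{k-1}(1+s/p_h)}{\prod_{j\le k+1,\ j\ne h}|1-h^4/j^4|}.$$

The product in the numerator is at most $2$, because $p_h\ge(k+1)^2$. Extending the product in the denominator to all $j\ge1$ with $j\ne h$ can only decrease it. By Euler's products for $\sin$ and $\sinh$, the extended product equals $\sinh(\pi h)/(4\pi h)$. Thus
$$\sum_h|c_h|\le\sum_{h\ge1}\frac{8\pi h^5}{\sinh(\pi h)}<7,\qquad\phi(m)\ge\frac{1-k^2/(2m)}{\exp(\pi^4/90)}>\frac13.$$

Since $\sum_hc_h=\phi(0)=0$, the positive and negative parts of $c$ have the same mass $Z<7/2$. Dividing them by $Z$ gives two mixing distributions, each with at most $k$ components.

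Fix $B\subseteq[n-1]$ of size $m$. In component $h$, give weight $p_h$ to item $n$, weight $1$ to each item in $B$, and weight $W$ to every other item. Call the two resulting mixtures $\mu^{B,+}$ and $\mu^{B,-}$. On $B\cup\{n\}$, their probabilities of choosing $n$ differ by $\phi(m)/Z>2/21>2/25$. So the learner's two transcript laws must be at total variation distance at least $1/3$.

Now compare the mixtures on other slates.

- On a subset of $B$, both are uniform.
- On a slate consisting of $n$ and $x<k$ items of $B$, they coincide, because $\phi(x)=0$ and the items of $B$ are symmetric.
- On a slate containing an item outside $B\cup\{n\}$, their distance tends to zero as $W\to\infty$.

Only slates with $S\setminus\{n\}\subseteq B$ and $|S\setminus\{n\}|\ge k$ remain. For a uniformly random $B$, a fixed slate has this property with probability at most $(m/(n-1))^k$. A non-adaptive learner chooses its $q$ slates independently of $B$. Averaging over $B$ and letting $W\to\infty$ gives
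$$\frac13\le q\Big(\frac m{n-1}\Big)^k.\qquad∎$$
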